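\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\obs}{\mathbf{x}}
\newcommand{\iobs}{\mathbf{z}}
\newcommand{\con}{\mathbf{c}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Favors and Information in the Bramoull\'e--Huremovi\'c Model:\\ A Shorter Proof of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jury may promote candidates it knows because it favors them or because it is better informed about them. Bramoull\'e and Huremovi\'c prove that promotion probabilities identify both effects. Their model has a risk-neutral jury, conditionally random connections, a constant bonus from favors, information independent of observables, full support, and a known, strictly increasing error distribution for unconnected candidates. We give a shorter proof. The data reveal the distribution of the sum of the bonus and the latent error of connected candidates. One application of iterated expectations then both isolates the bonus and shows that this error is a mean-preserving spread of the error of unconnected candidates. The additional independence hypothesis under which the spread was first obtained is not needed. The result for heterogeneous effects follows by conditioning.
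\end{abstract}

\section{Introduction}

Knowing a member of the jury tends to improve a candidate's chances, as \citet{ZB} document for academic promotions. The jury may be lowering the bar for its acquaintances, which makes selection worse. It may also know more about them, which makes selection better. It is therefore useful to be able to tell the two explanations apart.

\citet{BH}, henceforth BH, show how to do so from promotion decisions alone. In their model, the part of a grade that the econometrician cannot see is $v$ for an unconnected candidate and $B+w$ for a connected one. The constant $B$ measures favors, and $w$ is what $v$ becomes once a risk-neutral jury has seen an extra signal. Connections are conditionally random, and $v$ has a known, strictly increasing distribution function. Their main theorem makes two claims. Under full support and independence of the signal from observables, $B$ and the distribution of $w$ are identified. If the signal, together with the ability it concerns, is also independent of $v$, then $w$ is a mean-preserving spread of $v$.

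The proof in BH, the only one we know, treats these claims separately. It starts from the fact that $w$ has mean zero. It recovers the grade function, then obtains $B$ by a change of variables in a Stieltjes integral (or from a median condition), and then returns to the data for the distribution of $w$. For the second claim, it uses the stronger independence hypothesis to reduce the jury's update to a function of the signal alone.

We shorten this argument in two ways. First, we treat $B+w$ as a single unknown, whose distribution can be read from the data in one step. Second, we average $w$ conditionally on $v$ rather than unconditionally, which gives
\[
\E(w\mid v)=v .
\]
This identity says that $w$ is a mean-preserving spread of $v$. It also says that the bonus is the mean of $B+w$ and that $w$ is the deviation from this mean. The separate calculation of $B$, the second use of the data and the separate argument for the spread all disappear. So does the stronger independence hypothesis, which makes our theorem slightly more general than the original.

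The tools are classical. Tracing out a latent distribution with a regressor of large support, and then taking its mean, is the idea behind the special regressor method of \citet{L00,L12} and the work of \citet{LLM} on binomial data. See also \citet{Manski} and \citet{Matzkin} on identification in binary response models. BH rely on the same idea, and we borrow from them the use of unconnected candidates to measure grades. That extra information spreads posterior beliefs while preserving their mean goes back to \citet{Blackwell}, and \citet{Lu} relates it to the dispersion of observed choices. The need to separate thresholds from dispersion was raised for audit studies by \citet{Heckman}, and \citet{Neumark} addressed it with a heteroscedastic probit. Our contribution is the observation that, in the model of BH, one instance of this martingale property serves both claims and requires no restriction on the signal.

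Section~\ref{sec:benchmark} sets out the benchmark model and proves the main theorem. Section~\ref{sec:extended} deduces the version with heterogeneous effects. Section~\ref{sec:discussion} concludes. Appendix~A shows that two conditions which BH use implicitly, and which we state, cannot be omitted.

\section{Benchmark model}\label{sec:benchmark}

We keep the notation of BH and omit the candidate's index. A candidate has ability
\[
a=\varphi(\obs)+u+v,
\]
where $\varphi$ is an unknown grade function. The characteristics $\obs$ are public, $v$ is seen by the jury only, and $u$ is seen by nobody. Both $u$ and $v$ are integrable with mean zero, $v\indep\obs$, and $u\indep(\obs,v)$. The indicator $c\in\{0,1\}$ records whether the candidate is connected. Connections are conditionally random: $c\indep(u,v)\mid\obs$. Together, these assumptions say that
\begin{equation}\label{eq:cells}
\begin{gathered}
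\text{the distribution of $(u,v)$ given $(c,\obs)$ does not depend on $(c,\obs)$,}\\
\text{and under it $u$ and $v$ are independent with mean zero.}
\end{gathered}
\end{equation}

The jury grades candidates by their expected ability and promotes those with a nonnegative grade. An unconnected candidate thus has grade $\varphi(\obs)+v$. For a connected candidate, the jury also sees a signal $\theta$ and adds a constant bonus $B\in\Real$. The grade is then $\varphi(\obs)+B+w$, where
\[
w=v+\E(u\mid\theta,\obs,v).
\]
All statements involving $\theta$ or $w$ refer to the population of connected candidates. By \eqref{eq:cells}, $(u,v)$ has the same distribution there as in the whole population.

The econometrician knows the promotion probabilities $\prob_0(\obs)$ and $\prob_1(\obs)$ of unconnected and connected candidates.\footnote{As in BH, we ignore sampling error and regard conditional distributions as specified at every value of the conditioning variables.} \emph{Independence from observables} is the condition $(u,\theta,v)\indep\obs$. Under it, $\E(u\mid\theta,\obs,v)=\E(u\mid\theta,v)$, so $w$ is a function of $(\theta,v)$ and is independent of $\obs$. Hence
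\begin{equation}\label{eq:probs}
\prob_0(\obs)=\Lambda_0(\varphi(\obs)),\qquad \prob_1(\obs)=F(\varphi(\obs)),
\end{equation}
where $\Lambda_0$ and $F$ are the distribution functions of $-v$ and $-(B+w)$.

BH invert $\Lambda_0$ at every grade, so their model takes it to be strictly increasing on $\Real$, and we do the same. We say that \emph{full support} holds if $\varphi$ takes every real value. BH require the promotion probabilities to take every value in $(0,1)$. Their condition implies ours: for any $t$, the number $\Lambda_0(t)\in(0,1)$ then equals some $\prob_0(\obs)$, which forces $\varphi(\obs)=t$.

Finally, $w$ is a \emph{mean-preserving spread} of $v$ if it is distributed as $v$ plus a noise that has mean zero given $v$. This is the definition of \citet{RS} that BH verify.\footnote{The integral form of the definition follows directly. If $\E(w\mid v)=v$, then $\E((t-w)^+\mid v)$ is at least $0$ and at least $t-v$. So $\E(t-w)^+\geq\E(t-v)^+$, that is, $\int_{-\infty}^t\prob(w\leq r)\,dr\geq\int_{-\infty}^t\prob(v\leq r)\,dr$ for all $t$.}

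So far we have only described the model of BH. The next result contains their Theorem~1, which asserts part (b) under the further hypothesis $(u,\theta)\indep(\obs,v)$.

\begin{theorem}\label{th:benchmark}
In the benchmark model, the following hold.
\begin{enumerate}
\item[(a)] If $\Lambda_0$ is known and strictly increasing, and if full support and independence from observables hold, then $\prob_0$ and $\prob_1$ determine $B$ and the distribution of $w$.
\item[(b)] Whatever the signal $\theta$, $w$ is a mean-preserving spread of $v$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:benchmark}]
By iterated expectations and \eqref{eq:cells},
\begin{equation}\label{eq:key}
\E(w\mid v)=v+\E(u\mid v)=v .
\end{equation}
This is (b), and it shows that $s=B+w$ has mean $B$.

For (a), given $t\in\Real$, full support provides an $\obs$ with $\prob_0(\obs)=\Lambda_0(t)$. Any such $\obs$ has $\varphi(\obs)=t$, so $\prob_1(\obs)=\prob(-s\leq t)$ by \eqref{eq:probs}. The data thus determine the distribution of $s$, and with it $B=\E(s)$ and the distribution of $w=s-\E(s)$.
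\end{proof}

We add three comments, none of which is needed for the proof. First, any other location condition on $w$ can be used in the same way, because the whole distribution of $s$ is known. For instance, if zero is the unique median of $w$, then $B$ is the median of $s$.

Second, part (b) covers signals that depend on what the jury already knows. BH remark that a signal negatively correlated with $v$ could make promotion more responsive to observables. This can happen over a range of grades, but it never makes $w$ less dispersed than $v$. For an example, let $v$ have the logistic density $f$, let $u=\pm1$ with equal probability, and let $\theta=u\mathbf{1}_{v>0}-v$. The signal is negatively correlated with $v$, so the stronger hypothesis of BH fails. Since the jury knows $v$, it learns $u$ exactly when $v>0$, and $w=v+u\mathbf{1}_{v>0}$. On $(-1,0)$ the density of $w$ is $f(r)+\frac12f(r+1)>f(r)$, so the promotion curve is locally steeper. Yet $w$ is $v$ plus a noise with conditional mean zero.

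Third, in the parametric version of the model, $w$ is distributed as $\sigma v$ for some $\sigma>0$. Equation \eqref{eq:key} gives $\E|w|\geq\E|v|$, and so $\sigma\geq1$. A value below one would therefore contradict the model, and could not be explained by dependence between $\theta$ and $v$.

\section{Extended Model}\label{sec:extended}

BH also allow the two effects to vary across candidates. A vector $\con$ now lists the candidate's ties to the jury, with $\con=\mathbf 0$ for no ties. Observables are split into excluded variables $\obs$ and included variables $\iobs$. Ability is $\varphi(\obs,\iobs)+u+v$, where
\[
\E(u\mid\iobs)=\E(v\mid\iobs)=0,\qquad v\indep\obs\mid\iobs,\qquad u\indep(\obs,v)\mid\iobs .
\]
Connections are conditionally random: $\con\indep(u,v)\mid(\obs,\iobs)$. Consequently, the distribution of $(u,v)$ given $(\con,\obs,\iobs)$ depends on $\iobs$ alone, and under it $u$ and $v$ are independent with mean zero.\footnote{BH write $\con\indep(u,v)\mid\obs$. Their equation (5) and the footnote preceding it use the condition within each value of $\iobs$, and we state it in that form. Appendix A.2 shows that identification can fail otherwise.}

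Let $\Lambda_{0,\iobs}$ be the distribution function of $-v$ given $\iobs$. An unconnected candidate has grade $\varphi(\obs,\iobs)+v$. A candidate with $\con\neq\mathbf 0$ has grade $\varphi(\obs,\iobs)+B(\con,\iobs)+w$, where $w=v+\E(u\mid\theta,\obs,v,\iobs,\con)$. The econometrician knows the probability of promotion given $(\con,\obs,\iobs)$.

The next result contains Theorem~2 of BH, again without the extra independence hypothesis in part (b).

\begin{theorem}\label{th:extended}
In the extended model, fix $\iobs$ and $\con\neq\mathbf 0$.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda_{0,\iobs}$ is known and strictly increasing, that $\varphi(\cdot,\iobs)$ takes every real value, and that $(u,\theta,v)\indep\obs\mid(\con,\iobs)$. Then $B(\con,\iobs)$ and the distribution of $w$ given $(\con,\iobs)$ are identified.
\item[(b)] Whatever the signal $\theta$, the distribution of $w$ given $(\con,\iobs)$ is a mean-preserving spread of the distribution of $v$ given $\iobs$.
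\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:extended}]
Keep only the candidates who have this value of $\iobs$ and whose connections are $\mathbf 0$ or $\con$. They satisfy \eqref{eq:cells}, and so form a benchmark model with grade function $\varphi(\cdot,\iobs)$, bonus $B(\con,\iobs)$ and $\Lambda_0=\Lambda_{0,\iobs}$. In this model the hypotheses of (a) are those of Theorem~\ref{th:benchmark}(a). Both parts follow from Theorem~\ref{th:benchmark}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

Under the assumptions of BH, promotion data reveal the distribution of the unobserved part of a connected candidate's grade. Favors are its mean, and information is reflected in its shape. The original proof was already short, and ours uses the same variation in the data. The gain is that one identity, \eqref{eq:key}, does the work of two separate arguments and makes one hypothesis unnecessary. It also shows where each assumption enters.

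\textbf{Assumptions on the data.} The known distribution of $v$, full support and independence from observables serve only to recover the distribution of $B+w$. Any other source for that distribution would identify both effects through \eqref{eq:key}.

\textbf{Assumptions on the jury.} Equation \eqref{eq:key} holds because grades are conditional expectations up to a constant bonus, and because $\E(u\mid v)=0$. It need not hold for a risk-averse jury or for one with incorrect beliefs, and we make no claim about these cases.

\section*{Appendix A: Additional Results}

The examples below play no part in the proofs. They show that the two conditions we made explicit are needed for the theorems of BH themselves. In both, $x$ is a scalar with an everywhere positive density.

\subsection*{A.1. Strict monotonicity of $\Lambda_0$}

Let $v$ be uniform on $[-1,1]$, let $u=\pm b$ with equal probability, and let $c$ be a fair coin, with $x,u,v,c$ independent. Set $\theta=u$ and $B=b$. Then $B+w$ equals $v$ or $v+2b$ with equal probability, so
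\[
\prob_0(x)=\Lambda_0(\varphi(x)),\qquad
\prob_1(x)=\tfrac12\Lambda_0(\varphi(x))+\tfrac12\Lambda_0(\varphi(x)+2b).
\]
Compare $b=2$ and $\varphi(x)=x$ with $b=3$ and
\[
\varphi(x)=\begin{cases}x-2&\text{if }x\leq-3,\\ 2x+1&\text{if }-3\leq x\leq-1,\\ x&\text{if }x\geq-1.\end{cases}
\]
Since $\Lambda_0$ equals $0$ below $-1$ and $1$ above $1$, both specifications give $\prob_0(x)=\Lambda_0(x)$ and $\prob_1(x)=\frac12\Lambda_0(x)+\frac12\Lambda_0(x+4)$. Both satisfy full support in either sense, as well as every independence condition in Section~\ref{sec:benchmark}. Their bonuses differ, so $B$ is not identified.

\subsection*{A.2. Randomness of connections given included variables}

Let $c,z\in\{0,1\}$ be fair coins and let $\varepsilon$ be logistic, with $x,c,z,\varepsilon$ independent. Take $u=0$ and $\theta$ constant. For $m\in\{-1,1\}$, set
\[
v=\varepsilon+m(-1)^{c+z},\qquad \varphi(x,z)=x-m(-1)^z,\qquad B(1,z)=2m(-1)^z .
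\]
The sign $(-1)^{c+z}$ is independent of $c$, so $c\indep(u,v)\mid x$. It is also independent of $z$, so the distribution of $v$ given $z$ has mean zero and is the same for both values of $m$. All the conditions of Theorem~\ref{th:extended}(a) and of the extended model hold, except $c\indep(u,v)\mid(x,z)$. Every candidate has grade $x+\varepsilon$, whatever the value of $m$. The two values of $m$ thus generate the same data with opposite bonuses.

\end{document}
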